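\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{expm}{Example}
\newtheorem{assump}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Conditions for Cluster Consensus under the FJ Model: A Maximum Principle-based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
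\maketitle

\begin{abstract}
Under the Friedkin-Johnsen (FJ) model, certain groups of agents end up agreeing whatever their initial opinions. Shrinate, Tripathy and Behera recently characterised these groups, and deduced a topological condition for a network with $m$ stubborn agents to split into $m$ opinion clusters for almost all initial opinions. Their proof uses the Kron reduction of an enlarged digraph. We give a short proof of both results under the same hypotheses: the digraph is arbitrary, the weights are row-stochastic, $m\geq1$, and each independent strongly connected component without a stubborn agent is aperiodic. The proof rests on one elementary step, which is to examine the first agent on a path at which a vector attains its maximum. The only theorem we quote is the convergence of the powers of an irreducible aperiodic stochastic matrix. We also correct the wording of the original statements for non-maximal and one-agent clusters, and show that their rank condition extends to every non-empty set of agents.
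\end{abstract}

\section{INTRODUCTION}
In a polarised discussion, users often settle into echo chambers: each group shares a view, and different groups hold different views. In multi-agent systems this pattern is called cluster consensus. It is natural to ask which interaction networks produce it.

The FJ model \cite{FJ} is a convenient setting for this question. It adds to the repeated averaging of DeGroot \cite{DeGroot} a class of stubborn agents, who keep giving weight to their initial opinions. Disagreement can then persist even in a strongly connected network.

\textit{Related Literature:} Convergence of the FJ model is settled in \cite{Parsegov,Tian}. Conditions for cluster consensus are given in \cite{Yao} when no cycle contains two stubborn agents. Shrinate and Tripathy \cite{ST} define Locally Topologically Persuasive (LTP) agents and show that such an agent always agrees, in the limit, with those it persuades. Shrinate, Tripathy and Behera \cite{STB} obtain necessary and sufficient conditions on arbitrary digraphs. Their Theorem~1 describes the opinion clusters, through a rank condition when there is no stubborn member and a path condition when there is one. Their Theorem~2 describes the networks that have as many clusters as stubborn agents. The argument in \cite{STB} combines \cite{ST} with the Kron reduction of digraphs \cite{Kron}, and it is the only proof of these theorems that we know of.

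Several earlier results are close to the path condition. Ghaderi and Srikant \cite{GS} express final opinions on undirected graphs through hitting probabilities, and Boudourides \cite{Boudourides} treats the FJ model as a boundary-value problem. Chebotarev \cite[Thm.~6]{Chebotarev} shows that an identity between total weights of walks holds exactly when all paths between two nodes contain a third. For Laplacian consensus dynamics, the equilibria are described by reachability in \cite{CV}, and weight-independent clusters are studied in \cite{Ma}.

Our tool, the discrete maximum principle, is classical. It is the standard argument for the non-singularity of irreducibly or weakly chained diagonally dominant matrices \cite{Taussky,SC} and for the uniqueness of harmonic functions on networks \cite{DS}; see \cite{TW} for matrix versions.

\textit{Contributions:} The two characterisations are due to \cite{STB}. What we add is a simpler proof, under the same hypotheses (at least one stubborn agent, and Assumption~\ref{as:aper} below). It has three parts:
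\begin{itemize}
\item \textit{The path condition:} One initial state reveals the cluster of a stubborn agent $p$. If $p$ starts at $1$ and everyone else at $0$, the agents with the largest final opinion are exactly $p$ and those it persuades.
\item \textit{The rank condition:} The matrix in this condition has the same kernel as the linear map that gives the final opinions of the set. Both implications follow at once, for every non-empty set of agents.
\item \textit{Cluster consensus:} The second theorem follows by counting equivalence classes.
\end{itemize}
Read literally, the statements in \cite{STB} fail for non-maximal and one-agent clusters. Example~\ref{ex:deg} and Remarks~\ref{rm:one} and \ref{rm:two} explain how our wording covers these cases and agrees with theirs otherwise.

\textbf{Organisation of the Paper:} Sec.~\ref{sec:not} fixes the notation. Sec.~\ref{sec:FJ} describes the model and states two lemmas. Sec.~\ref{sec:main} states the theorems and compares the proofs, and Sec.~\ref{sec:conc} concludes. All proofs are in the Appendix.

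\section{Notations and Preliminaries}
\label{sec:not}
\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, the indicator vector of a set $\cA$ is $\one_{\cA}$, and $\be_i=\one_{\{i\}}$. The submatrix of $X$ with rows in $\cA$ and columns in $\mathcal{B}$ is $X[\cA,\mathcal{B}]$. We abbreviate $X[\cA,\cA]$ to $X[\cA]$, and write $X[\cA,:]$ when all columns are kept. Subvectors are written $\bx[\cA]$. Products over an empty index set are zero matrices. Inequalities, absolute values and limits of vectors are entrywise.

\textbf{Graph Preliminaries:} Let $W=[w_{ij}]$ be a non-negative $n\times n$ matrix with $W\one=\one$. Its digraph $\cG$ has node set $\cV=[n]$ and an edge $(j,i)$ whenever $w_{ij}>0$; then $j$ is an \textit{in-neighbour} of $i$. Paths are directed, and a single node counts as a path. A strongly connected component that no edge enters from outside is \textit{independent} (an iSCC). Since the components form a finite acyclic digraph, every node can be reached from some iSCC. A component is \textit{aperiodic} if its cycle lengths have greatest common divisor $1$.

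\textbf{Stochastic Matrices:} If the digraph of a row-stochastic matrix $X$ is strongly connected and aperiodic, then $X^k\to\one\pi^T$ for a probability vector $\pi$ \cite[Thm.~4.9]{LP}. This is the only result that our proofs quote.

\section{Opinion Clusters in the FJ Model}
\label{sec:FJ}
\subsection{FJ model}
Agent $i$ has stubbornness $\beta_i\in[0,1]$ and is \textit{stubborn} if $\beta_i>0$. The stubborn agents are $s_1,\dots,s_m$, where $m\geq1$. With $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$, the opinions obey
\begin{equation}
\label{eq:FJ}
\bx(k+1)=P\bx(k)+\beta\bx(0),\qquad P=(I-\beta)W.
\end{equation}
An iSCC with no stubborn agent is \textit{oblivious}. Let $\cO_1,\dots,\cO_u$ be the oblivious iSCCs, where $u\geq0$, and let $\cO$ be their union. The agents in $\cI=\{s_1,\dots,s_m\}\cup\cO$ are \textit{influential}. Every iSCC meets $\cI$, so
\begin{equation}
\label{eq:reach}
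\text{every agent can be reached by a path from }\cI.
\end{equation}

\begin{assump}
\label{as:aper}
Every oblivious iSCC is aperiodic.
\end{assump}

This is the standing assumption of \cite{STB}. It is automatic for an iSCC with one agent $i$, since then $w_{ii}=1$.

We use the maximum principle in the following form.

\begin{lemma}
\label{lm:max}
Let $\by\geq\zero$ satisfy $\by[\cO]=\zero$ and $\mu:=\max_j y_j>0$. Then every path from $\cI$ to an agent $q$ with $y_q=\mu$ contains an agent $i$ with $(P\by)_i<y_i=\mu$.
\end{lemma}

By \eqref{eq:reach}, there is always such a path. Therefore,
\begin{equation}
\label{eq:zero}
\zero\leq\by\leq P\by\ \text{ and }\ \by[\cO]=\zero\quad\Longrightarrow\quad\by=\zero .
\end{equation}
The next lemma is known \cite{Parsegov,Tian}. We derive it from \eqref{eq:zero} to keep the paper self-contained.

\begin{lemma}
\label{lm:conv}
Under Assumption~\ref{as:aper}, the following hold:
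\begin{enumerate}
\item[(a)] $I-P[\cA]$ is invertible for every $\cA\subseteq\cV\setminus\cO$.
\item[(b)] The limit $\bx^*=\lim_{k\to\infty}\bx(k)$ exists. On each $\cO_h$ it takes a single value $b_h$, which is a weighted average of the initial opinions in $\cO_h$.
\end{enumerate}
\end{lemma}

Define the vector $\theta=[b_1,\dots,b_u,x_{s_1}(0),\dots,x_{s_m}(0)]^T$ and the $n\times(u+m)$ matrix
\[
F=\big[\,P\one_{\cO_1}\ \cdots\ P\one_{\cO_u}\ \ \beta\be_{s_1}\ \cdots\ \beta\be_{s_m}\big].
\]
Every $\theta\in\mathbb{R}^{u+m}$ occurs, as we may start all agents of $\cO_h$ at $b_h$. Letting $k\to\infty$ in \eqref{eq:FJ}, and separating the columns of $P$ indexed by $\cO$, gives
\begin{equation}
\label{eq:ss}
\bx^*=P\bx^*+\beta\bx(0)=P[\cV,\cV\setminus\cO]\,\bx^*[\cV\setminus\cO]+F\theta .
\end{equation}

\subsection{Cluster Consensus}
\begin{definition}
\label{df:cluster}
A non-empty set $\cC\subseteq\cV$ is an \textit{opinion cluster} if $x_i^*=x_j^*$ for all $i,j\in\cC$ and all $\bx(0)\in\mathbb{R}^n$. The network achieves \textit{cluster consensus with $r$ opinion clusters for almost all initial opinions} if $\cV$ has a partition into $r$ opinion clusters such that, for $\bx(0)$ outside a set of Lebesgue measure zero, agents in different parts have different final opinions.
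\end{definition}

\section{Conditions for Cluster Consensus}
\label{sec:main}
\subsection{LTP agents}
We need the notion of persuasion only for stubborn agents.

\begin{definition}[\cite{ST,STB}]
A stubborn agent $p$ \textit{persuades} an agent $q\notin\cI$ if every path from $\cI$ to $q$ contains $p$. The set of such agents $q$ is $\cN_p$, and $p$ is an \textit{LTP agent} if $\cN_p\neq\emptyset$.
\end{definition}

Put $\cD_p=\{p\}\cup\cN_p$. An influential agent is, by itself, a path from $\cI$. Hence $\cD_p$ is the set of \textit{all} $q\in\cV$ such that every path from $\cI$ to $q$ contains $p$. In the language of flow graphs \cite{LT}, these are the nodes that $p$ dominates when $\cI$ is the set of entry nodes.

\subsection{Formation of opinion clusters}
For a non-empty set $\cC\subseteq\cV$, let $\cT=\cV\setminus(\cC\cup\cO)$ and
\begin{equation}
\label{eq:M}
M=F[\cC,:]+ZF[\cT,:],\quad Z=P[\cC,\cT](I-P[\cT])^{-1}.
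\end{equation}
The inverse exists by Lemma~\ref{lm:conv}(a).

\begin{thm}
\label{th:one}
Consider the FJ model \eqref{eq:FJ} with $m\geq1$ stubborn agents, under Assumption~\ref{as:aper}. Let $\cC\subseteq\cV$ be non-empty.
\begin{enumerate}
\item[C1.] $\cC$ is an opinion cluster if and only if $\operatorname{rank}(M)=1$.
\item[C2.] If $\cC$ contains a stubborn agent $p$, then $\cC$ is an opinion cluster if and only if $\cC\subseteq\{p\}\cup\cN_p$.
\end{enumerate}
In particular, an opinion cluster has at most one stubborn agent, and the largest opinion cluster containing a stubborn agent $p$ is $\{p\}\cup\cN_p$.
\end{thm}

In \cite{STB}, condition C2 asks that $p$ be an LTP agent and that $\cC=\{p\}\cup\cN_p$. The following example shows why both requirements have to be relaxed.

\begin{expm}
\label{ex:deg}
Let $n=3$ and $w_{11}=w_{21}=w_{32}=1$. If only agent $1$ is stubborn, all opinions converge to $x_1(0)$. So $\{1,2\}$ is an opinion cluster, although $\{1\}\cup\cN_1=\{1,2,3\}$. If instead $\beta=I$, then $\bx^*=\bx(0)$. The network achieves cluster consensus with $m=3$ one-agent clusters for almost all initial opinions, although it has no LTP agent.
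\end{expm}

\begin{remark}
\label{rm:one}
These are the only differences in C2. By Theorem~\ref{th:one}, a set of at least two agents that contains a stubborn agent $p$ is a maximal opinion cluster exactly when $p$ is an LTP agent and the set equals $\{p\}\cup\cN_p$. The necessity argument in \cite{STB} also arrives at the inclusion.

Condition C1 is treated in \cite{STB} for $\cC\cap\cI=\emptyset$. In that case, split $W$ into blocks $\hat W_{ij}$ along $\cC,\cT,\cO_1,\dots,\cO_u$. Write $\beta_{22}=\beta[\cT]$, and let $\psi$ consist of the last $m$ columns of $F[\cT,:]$. Then $Z=\hat W_{12}(I-(I-\beta_{22})\hat W_{22})^{-1}$, the first $u$ columns of $M$ are
\[
\hat W_{1j}\one+Z(I-\beta_{22})\hat W_{2j}\one,\qquad j=3,\dots,u+2,
\]
and the remaining columns form $Z\psi$. Thus $M$ is exactly the matrix in \cite[Thm.~1]{STB}.
\end{remark}

\subsection{Cluster consensus with $m$ opinion clusters}
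\begin{thm}
\label{th:two}
Consider the FJ model \eqref{eq:FJ} with $m\geq1$ stubborn agents, under Assumption~\ref{as:aper}. The network achieves cluster consensus with $m$ opinion clusters for almost all initial opinions if and only if the sets $\{s_i\}\cup\cN_{s_i}$, $i\in[m]$, partition $\cV$. These sets are then the $m$ clusters.
\end{thm}

\begin{remark}
\label{rm:two}
This is \cite[Thm.~2]{STB} with $\cN_{s_i}=\emptyset$ allowed, as Example~\ref{ex:deg} requires. The original wording asks in addition that every $s_i$ be an LTP agent. By the last sentence of the theorem, that corresponds precisely to every cluster having at least two agents.
\end{remark}

\subsection{Discussion}
The proof in \cite{STB} adds $m$ source nodes to $\cG$ and takes a Schur complement of the resulting Laplacian. It then needs three facts from \cite{Kron}: the relevant blocks are invertible, the complement is again a Laplacian, and its non-zero entries correspond to paths. Table~\ref{tb:compare} lists what replaces each step here. We never form or invert a reduced matrix on $\cC$. Moreover, C2 and Theorem~\ref{th:two} are proved independently of C1.

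\begin{table}[h]
\caption{The steps of the two proofs}
\label{tb:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\columnwidth}p{0.35\columnwidth}p{0.31\columnwidth}}
\hline
Step & In \cite{STB} & Here\\
\hline
Convergence & Quoted from \cite{Parsegov,Tian} & Proved from Lemma~\ref{lm:max}\\
C1 & Kron reduction, then a rank-one factorisation & Two linear maps have the same kernel\\
C2, sufficiency & Quoted from \cite{ST} & $I-P[\cN_p]$ is invertible\\
C2, necessity & Columns of the inverse of the reduced block, then its row sums & Lemma~\ref{lm:max} with $\bx(0)=\be_p$\\
Theorem~\ref{th:two} & An $m$-agent quotient model and a change of variables & Counting classes\\
\hline
\end{tabular}
\end{table}

One could also approach C2 through walks, along the lines of \cite{GS} or \cite{Chebotarev}. That route first represents $\bx^*$ by an absorbed random walk or a convergent sum over walks, and then splits each walk at its first visit to $p$. Lemma~\ref{lm:max} avoids both steps by inspecting a single row of the steady-state equation.

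\section{Conclusions}
\label{sec:conc}
We have derived the conditions of \cite{STB} for opinion clusters and cluster consensus from an elementary maximum principle, under the original hypotheses and with non-maximal and one-agent clusters accounted for. Lemma~\ref{lm:max} relies on little more than the fact that an average falls below the maximum as soon as one of its terms does. It would be interesting to see how far the path condition carries over to nonlinear averaging rules with this property.

\section*{Appendix}

\textbf{Proof of Lemma~\ref{lm:max}:} Let $i$ be the first agent on the path with $y_i=\mu$. If $i$ starts the path, then $i\in\cI\setminus\cO$. So $i$ is stubborn, and $(P\by)_i\leq(1-\beta_i)\mu<\mu$. Otherwise, its predecessor $j$ has $w_{ij}>0$ and $y_j<\mu$, so $(P\by)_i\leq(W\by)_i<\mu$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Lemma~\ref{lm:conv}:} (a) Suppose $\bv=P[\cA]\bv$. Let $\by$ equal $|\bv|$ on $\cA$ and $0$ elsewhere. Then $\zero\leq\by\leq P\by$ and $\by[\cO]=\zero$, so $\bv=\zero$ by \eqref{eq:zero}.

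(b) On $\cO_h$, the update \eqref{eq:FJ} is multiplication by the row-stochastic matrix $W[\cO_h]$. The claim about $\cO_h$ is therefore the result quoted in Sec.~\ref{sec:not}. Every update is a convex combination of current and initial opinions, so $\bx(k)$ is bounded. As $P$ is non-negative, \eqref{eq:FJ} shows that
\[
\by=\limsup_{k\to\infty}\bx(k)-\liminf_{k\to\infty}\bx(k)
\]
satisfies $\zero\leq\by\leq P\by$. Since $\by[\cO]=\zero$, \eqref{eq:zero} gives $\by=\zero$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:one}:}

\textbf{Proof of C1:} For $\cA\subseteq\cV\setminus\cO$, the system
\begin{equation}
\label{eq:A}
\bx=P[\cV,\cA]\,\bx[\cA]+F\theta
\end{equation}
has exactly one solution, and this solution is linear in $\theta$. Indeed, the rows in $\cA$ determine $\bx[\cA]$ by Lemma~\ref{lm:conv}(a), and the other rows then give the other entries. For $\cA=\cV\setminus\cO$, the solution is $\bx^*$, by \eqref{eq:ss}. For $\cA=\cT$, call the solution $\bz$. Then $\bz[\cT]=(I-P[\cT])^{-1}F[\cT,:]\theta$, and so $\bz[\cC]=M\theta$ by \eqref{eq:M}.

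These two systems differ only in terms that involve $\bx[\cC]$. Hence a vector that vanishes on $\cC$ solves one of them if and only if it solves the other. By uniqueness,
\[
\bx^*[\cC]=\zero\iff M\theta=\zero .
\]
The linear map $\theta\mapsto\bx^*[\cC]$ on $\mathbb{R}^{u+m}$ thus has the same kernel as $M$, and therefore the same rank. Its image contains $\one$, because $\bx(0)=\one$ gives $\bx^*=\one$. So the image consists only of multiples of $\one$, which is to say that $\cC$ is an opinion cluster, if and only if $\operatorname{rank}(M)=1$.

\textbf{Proof of C2: (Sufficiency)} Let $q\in\cN_p$. Every in-neighbour $j$ of $q$ lies in $\cD_p$; otherwise we could go from $\cI$ to $j$, and on to $q$, without meeting $p$. Since $\beta_q=0$ and $W\one=\one$, eqn.~\eqref{eq:ss} gives
\[
x_q^*-x_p^*=\sum_{j\in\cN_p}w_{qj}\,(x_j^*-x_p^*).
\]
So $\bv=\bx^*[\cN_p]-x_p^*\one$ satisfies $\bv=P[\cN_p]\bv$, and $\bv=\zero$ by Lemma~\ref{lm:conv}(a). Hence $\cD_p$ and all its non-empty subsets are opinion clusters.

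\textbf{(Necessity)} Take $\bx(0)=\be_p$ and let $\by=\bx^*$. Then $\by\geq\zero$, $\by[\cO]=\zero$ and
\[
\by=P\by+\beta_p\be_p .
\]
Thus $\by\neq\zero$, and $p$ is the only agent $i$ with $(P\by)_i<y_i$. By Lemma~\ref{lm:max} and \eqref{eq:reach}, $\by$ attains its maximum at $p$, and every path from $\cI$ to an agent attaining this maximum contains $p$. If $\cC$ is an opinion cluster containing $p$, then $y_q=y_p$ for all $q\in\cC$. Therefore $\cC\subseteq\cD_p$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:two}:} Call $i$ and $j$ equivalent if $x_i^*=x_j^*$ for all $\bx(0)$. A partition as in Definition~\ref{df:cluster} can only be the partition into equivalence classes. Conversely, the classes do form such a partition: for inequivalent $i$ and $j$, the difference $x_i^*-x_j^*$ is a non-zero linear function of $\bx(0)$, so it vanishes only on a hyperplane, and finitely many hyperplanes have measure zero.

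Hence the network achieves cluster consensus with $m$ opinion clusters for almost all initial opinions exactly when there are $m$ classes. By C2, the sets $\cD_{s_1},\dots,\cD_{s_m}$ are $m$ distinct classes. There is no further class if and only if they cover $\cV$. \hfill$\blacksquare$

\begin{thebibliography}{19}

\bibitem{FJ}
N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{The Journal of Mathematical Sociology}, vol.~15, pp. 193--206, 1990.

\bibitem{DeGroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{Journal of the American Statistical Association}, vol.~69, no. 345, pp. 118--121, 1974.

\bibitem{Parsegov}
S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~5, pp. 2270--2285, 2017.

\bibitem{Tian}
Y.~Tian and L.~Wang, ``Opinion dynamics in social networks with stubborn agents: An issue-based perspective,'' \emph{Automatica}, vol.~96, pp. 213--223, 2018.

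\bibitem{Yao}
L.~Yao, D.~Xie, and J.~Zhang, ``Cluster consensus of opinion dynamics with stubborn individuals,'' \emph{Systems \& Control Letters}, vol. 165, p. 105267, 2022.

\bibitem{ST}
A.~Shrinate and T.~Tripathy, ``Opinion clustering under the Friedkin-Johnsen model: Agreement in disagreement,'' 2025, arXiv:2509.11045.

\bibitem{STB}
A.~Shrinate, T.~Tripathy, and L.~Behera, ``Topological conditions for echo chamber formation under the FJ model: A cluster consensus-based approach,'' 2026, arXiv:2603.14298.

\bibitem{Kron}
T.~Sugiyama and K.~Sato, ``Kron reduction and effective resistance of directed graphs,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~44, no.~1, pp. 270--292, 2023.

\bibitem{GS}
J.~Ghaderi and R.~Srikant, ``Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate,'' \emph{Automatica}, vol.~50, no.~12, pp. 3209--3215, 2014; see also arXiv:1208.5076.

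\bibitem{Boudourides}
M.~Boudourides, ``Boundary-value Friedkin-Johnsen dynamics and influence-based centralities on networks,'' 2026, arXiv:2602.08704.

\bibitem{Chebotarev}
P.~Chebotarev, ``The graph bottleneck identity,'' \emph{Advances in Applied Mathematics}, vol.~47, pp. 403--413, 2011, arXiv:1003.3904.

\bibitem{CV}
J.~S. Caughman and J.~J.~P. Veerman, ``Kernels of directed graph Laplacians,'' \emph{The Electronic Journal of Combinatorics}, vol.~13, R39, 2006.

\bibitem{Ma}
J.-M. Ma \emph{et al.}, ``Topological clusters in multi-agent networks: Analysis and algorithm,'' 2023, arXiv:2305.09173.

\bibitem{Taussky}
O.~Taussky, ``A recurring theorem on determinants,'' \emph{The American Mathematical Monthly}, vol.~56, pp. 672--676, 1949.

\bibitem{SC}
P.~N. Shivakumar and K.~H. Chew, ``A sufficient condition for nonvanishing of determinants,'' \emph{Proceedings of the American Mathematical Society}, vol.~43, pp. 63--66, 1974.

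\bibitem{DS}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\bibitem{TW}
C.~T\"urke and M.~Weber, ``On a maximum principle for inverse monotone matrices,'' \emph{Linear Algebra and its Applications}, vol. 218, pp. 47--57, 1995.

\bibitem{LP}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\bibitem{LT}
T.~Lengauer and R.~E. Tarjan, ``A fast algorithm for finding dominators in a flowgraph,'' \emph{ACM Transactions on Programming Languages and Systems}, vol.~1, no.~1, pp. 121--141, 1979.

\end{thebibliography}

\end{document}
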